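# The limits of power enhancement with an unknown covariance matrix: A critical exponent for testing many moment equalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer (2024) characterize the alternatives against which $p$-norm based tests of $d$ moment equalities are consistent, and construct one test that covers all of them. With four moments and $n$ observations, they need roughly $d=o(n^{2/5})$. We determine how far this can be taken by any test. Suppose that the moment vectors are i.i.d., that their unknown covariance matrix has eigenvalues in $[a,1]$, and that their linear combinations have kurtosis at most $\kappa$. We find an explicit critical exponent $p^*$, given by a harmonic measure. One test covers the alternatives of all $p\in[2,p^*)$, and no test of asymptotic size below one covers those of any $p>p^*$. In particular, all finite $p$ can be covered if and only if $\limsup d/n\le 3/\kappa$. Beyond this threshold, even a noncentrality parameter with a coordinate growing like a power of $d$ can be undetectable.

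## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be moment functions evaluated at the data and at a candidate parameter, with mean $\mu$ and covariance matrix $\Sigma$. The candidate satisfies the moment equalities if $\mu=0$. It is common to standardize the sample mean by an estimate of $\Sigma^{-1/2}$ and to reject when a $p$-norm of the result is large. Power is then governed by
$$\theta=\sqrt n\,\Sigma^{-1/2}\mu .$$
The power enhancement principle of Fan, Liao and Yao (2015) combines $p=2$ with $p=\infty$. Kock and Preinerstorfer (2023) showed that this misses alternatives found by intermediate norms. In the Gaussian sequence model, the test with exponent $p\in[2,\infty)$ is consistent exactly when
$$\frac1{\sqrt d}\sum_{j=1}^d\big(\theta_j^2\vee|\theta_j|^p\big)\to\infty . \tag{1}$$

Kock and Preinerstorfer (2024), henceforth KP, carry (1) over to moment equalities. They also construct a test that is consistent whenever some $p$-norm based test is. Under bounded kurtosis, their results hold if $d(\log n)^{2/5}/n^{2/5}\to0$.

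Their proofs use an accurate estimator of $\Sigma$ and a Gaussian approximation over convex sets. Such approximations have since been sharpened by Zhilova (2026), who also gives examples with error at least of order $\min\{1,d/\sqrt n\}$. A failure of the Gaussian approximation does not, however, rule out other tests. We therefore ask for which $d$ and $p$ *some* valid test is consistent under (1).

### 1.1 Summary of results

Let the observations be i.i.d., let the eigenvalues of $\Sigma$ lie in $[a,1]$, and let all linear combinations have kurtosis at most $\kappa$. Put $\gamma=\limsup\kappa d/(3n)$. Start a planar Brownian motion at the origin. Let $\omega$ be the probability that it hits $[a,1]$ before leaving the open disc with centre $1$ and radius $\sqrt\gamma$, and set $p^*=2/\omega$.

1. One test is consistent under (1) for $p=2$ and for every $p\in(2,p^*)$. It does not depend on $a$, $\kappa$ or $p$ (Theorem 3.1).
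2. If $p>p^*$, no test of asymptotic size below one is consistent against all alternatives satisfying (1) (Theorem 3.2).
3. We have $p^*=\infty$ exactly when $\gamma\le1$. For finite exponents, the dominance property of KP thus extends up to $d\sim3n/\kappa$, and the constant is sharp (Corollary 3.3).

Apart from KP, the closest work concerns the estimation of functionals in dense regression with an unknown design covariance, cf. Verzelen and Gassiat (2018), Kong and Valiant (2018), and Chen, Liu and Mukherjee (2024). In particular, Lu (2026) determines the minimax rate for one linear functional in the proportional regime, with an exponent that depends on the aspect ratio and the condition number. We claim no novelty for the appearance of such an exponent, and we expect $\omega$ to be closely related to Lu's. Our results concern entire consistency sets: the number, size and location of the large coordinates of $\theta$ are unknown, (1) may diverge arbitrarily slowly, and only four moments exist.

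Several tools are borrowed. Approximating a matrix function by a polynomial that can be estimated without bias follows Kong and Valiant (2018). The use of polynomial approximation for both upper and lower bounds goes back to Lepski, Nemirovski and Spokoiny (1999). The second stage of our test uses the U-statistics of Chen and Qin (2010) and He et al. (2021).

## 2 The problem

Throughout, $d=d(n)\to\infty$ and $X_1,\dots,X_n$ are i.i.d. Fix $a\in(0,1)$ and $\kappa\in[3,\infty)$. Let $\mathcal P_n=\mathcal P_n(a,\kappa)$ be the set of distributions on $\mathbb R^d$ such that
$$aI\preceq\Sigma\preceq I,\qquad \mathbb E\langle X-\mu,v\rangle^4\le\kappa\,(v'\Sigma v)^2\quad\text{for all }v\in\mathbb R^d .$$
These are the distributional conditions of Corollary 3.3 in KP, with $\kappa=L^4$. We treat the upper eigenvalue bound as known and normalize it to one. Nothing is lost by taking $\kappa\ge3$, because averaging over $v\sim\mathsf N(0,\Sigma^{-1})$ shows that the class is empty unless $\kappa\ge3d/(d+2)$.

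For $p\in[2,\infty)$, a sequence $P_n\in\mathcal P_n$ is a *$p$-alternative* if it satisfies (1). It is an *$\infty$-alternative* if it satisfies the consistency criterion for the supremum-norm in Theorem 3.4 of KP. We only use that $\|\theta\|_\infty-\sqrt{2\log d}\to\infty$ is sufficient for this.

We call $p$ *attainable* if there are tests $\varphi_n$ such that
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n:\,\mu=0}\mathbb E_P\varphi_n<1$$
and $\mathbb E_{P_n}\varphi_n\to1$ for every $p$-alternative. The benchmark is thus the $p$-norm based test for Gaussian data with known $\Sigma$. In the range of $d$ covered by KP, their feasible $p$-norm based test has the same consistency set.

## 3 The critical exponent

Let $\gamma=\limsup_{n\to\infty}\kappa d/(3n)$. For $1<\gamma<\infty$ define
$$\omega(\gamma,a)=\frac{\int_1^{\sqrt\gamma}\big[u(u-1+a)(\gamma-(1-a)u)\big]^{-1/2}du}{\int_{1-a}^{\sqrt\gamma}\big[u(u-1+a)(\gamma-(1-a)u)\big]^{-1/2}du}. \tag{2}$$
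Set $\omega=0$ if $\gamma\le1$ and $\omega=1$ if $\gamma=\infty$. Appendix B identifies (2) with the harmonic measure described in the introduction, after the reflection $u\mapsto1-u$. The critical exponent is
$$p^*=2/\omega(\gamma,a)\in[2,\infty].$$

**Theorem 3.1.** *Let $\alpha\in(0,1)$. The tests $\psi_n$ of Section 4, which do not depend on $a$, $\kappa$ or $p$, satisfy the following.*

1. *Size control: $\mathbb E\psi_n\le\alpha$ for every $n$ and every distribution with $\mu=0$ and $\Sigma\preceq I$.*
2. *Consistency: If $p=2$ or $2<p<p^*$, then $\mathbb E_{P_n}\psi_n\to1$ for every $p$-alternative.*

**Theorem 3.2.** *Let $\gamma>1$ and $0<w<\omega(\gamma,a)$. Along any subsequence on which $\kappa d/(3n)\to\gamma$, every sequence of tests $\varphi_n$ satisfies*
$$\inf_{P\in\mathcal P_n:\ |\theta_1|\ge d^{w/4}}\mathbb E_P\varphi_n\ \le\ \sup_{P\in\mathcal P_n:\ \mu=0}\mathbb E_P\varphi_n+o(1). \tag{3}$$
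*Consequently, no $p\in(p^*,\infty]$ is attainable.*

The bound (3) holds even though the position of the large coordinate is known. Since $\omega>0$ exactly when $\gamma>1$, the two theorems give the following.

**Corollary 3.3.** *For every $a\in(0,1)$ and $\kappa\ge3$, all $p\in[2,\infty)$ are attainable if and only if*
$$\limsup_{n\to\infty}\,d/n\le3/\kappa .$$
*In that case one test attains them simultaneously.*

The threshold is $d\sim n$ at the Gaussian kurtosis $\kappa=3$. It is $d\sim n/3$ at $\kappa=9$, the kurtosis of the $t(5)$-distribution. For $\kappa=3$ and $d=2n$, (2) gives $p^*\approx9$ if $a=1/2$ and $p^*\approx3.6$ if $a=1/10$. For each $\gamma>1$ we have $p^*\to2$ as $a\to0$. If $d/n$ is unbounded, only $p=2$ is attainable.

The theorems also determine the rate of testing for the remaining norms.

**Corollary 3.4.** *Let $\kappa d/(3n)\to\gamma>1$, $p\in[p^*,\infty]$ and $\varepsilon>0$. Then $\psi_n$ is consistent against all $P_n\in\mathcal P_n$ with $\|\theta\|_p\ge d^{\omega/4+\varepsilon}$. Over $\{P\in\mathcal P_n:\|\theta\|_p\ge d^{\omega/4-\varepsilon}\}$, the minimal power of any test exceeds its size by at most $o(1)$.*

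For the first claim, apply Theorem 3.1 with an exponent $r\le p$ that it covers and that satisfies $r(\omega/4+\varepsilon)>1/2$, and use $\|\theta\|_r\ge\|\theta\|_p$. The second claim follows from (3).

*Remark 3.1.* The obstruction comes entirely from not knowing $\Sigma$. If $\Sigma$ is known, apply the tests of Section 4.1 to $\Sigma^{-1/2}X_i$, with $B=I$, all even $q$, and summable levels. By Lemma C.3 this attains every finite $p$, whatever the growth of $d$.

*Remark 3.2.* The lower bound carries over to the instrumental variable model, the running example of KP. Let $e$ be a random sign and $u$ standard normal, with $e,u,X$ independent. Take the outcome $y=e$, the regressor $Y=e-u$ and the instruments $z=eX$. Then $y=Y+u$ with $u$ independent of $z$, and the moment vector at the candidate coefficient $0$ is $yz=X$. These data carry no more information than $X$.

*Remark 3.3.* We do not decide whether $p=p^*$ is attainable when $1<\gamma<\infty$, nor whether $p=\infty$ is attainable when $\gamma\le1$. The test $\psi_n$ may be conservative and is expensive to compute. Its purpose is to locate the boundary.

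## 4 A test attaining all $p<p^*$

If $\|\theta\|_2^2/\sqrt d\to\infty$, a quadratic statistic suffices. Otherwise the signal sits in a few large coordinates, which may be accompanied by a dense part of length up to order $d^{1/4}$. An error in $\Sigma^{-1/2}$ lets the dense part cancel the signal. Polynomials of higher degree reduce this error but are noisier to estimate. The exponent $p^*$ is where the two effects balance.

Write $(N)_r=N(N-1)\cdots(N-r+1)$, and let $\sum^*$ denote summation over distinct indices.

### 4.1 The building block

Let $q$ be a positive even integer and $\tau\ge1$. Let $B$ be a $d\times d$ matrix with rows of length at most one and operator norm at most $\tau$. From $N$ observations compute
$$U=\frac{N^{q/2}}{(N)_q}\sum_{j=1}^d\ \sum\nolimits^*_{i_1,\dots,i_q}(BX_{i_1})_j\cdots(BX_{i_q})_j .$$
The test $\phi(B,q,\tau,\beta)$ rejects if $U>C_q\tau\sqrt{d/\beta}$, with $C_q$ as in Lemma C.3.

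### 4.2 The test

Call a rational tuple $(a_0,R,w,\bar p,\eta)$ *admissible* if
$$a_0,\eta\in(0,1),\qquad R>1,\qquad \bar p>2,\qquad \omega(R^2,a_0)<w<2/\bar p .$$
Enumerate these tuples and give them positive levels $\beta$ that sum to $\alpha/2$. For each tuple put $\delta=1-\bar pw/2>0$, fix an even $q$ with $q\delta/2\ge2\bar p+2$, and let $N=\lceil(1-\eta)n\rceil$.

For $s=1,\dots,\lfloor\log d\rfloor$, put $t=e^s$, $T=t^{\bar p/2}$ and $\tau=T^2$, and proceed as follows.

1. Let $F(u)=\sum_rc_ru^r$ be the polynomial of Lemma B.2 for $(a_0,R,w,T)$. From the first $N$ observations compute the symmetric matrix
$$\hat A=\sum_rc_r\hat A_r,\qquad \hat A_r=\frac1{(N)_r}\sum\nolimits^*_{i_1,\dots,i_r}(I-X_{i_1}X_{i_1}')\cdots(I-X_{i_r}X_{i_r}'),\qquad\hat A_0=I. \tag{4}$$
2. Obtain $\tilde A$ from $\hat A$ by replacing all eigenvalues of modulus above $\tau$ by zero.
3. Obtain $B$ by dividing row $j$ of $\tilde A$ by $b_j=\max\{1,\|\tilde Ae_j\|_2\}$.
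4. Apply $\phi(B,q,\tau,\beta2^{-s})$ to the other $n-N$ observations.

The test $\psi_n$ rejects if one of these tests rejects, or if $\phi(I,2,1,\alpha/2)$ rejects on the full sample. A component is omitted if one of its U-statistics has order greater than half the relevant sample size.

## Appendix A: Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The vectors $e_j$ form the standard basis. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $n$, $d$, $m$ or $T$.

## Appendix B: Approximation on a slit disc

Let $R>1$ and $E=[u_-,u_+]\subset[0,1)$ with $u_-<u_+$. Let $h=h_{R,E}$ be continuous on $\{|z|\le R\}$, equal to one on $E$, equal to zero on $\{|z|=R\}$, and harmonic elsewhere. Put
$$\Pi(z)=(z-u_-)(z-u_+)(R^2-u_-z)(R^2-u_+z).$$
The form $dz/\sqrt{\Pi(z)}$ is single-valued on the slit disc. It is purely imaginary along $E$, and also along the circle, where $\Pi(z)=z^2|z-u_-|^2|z-u_+|^2$. Hence $h$ is a multiple of $\operatorname{Re}\int_z^R\Pi^{-1/2}$, so that
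$$h(x)=\int_x^R\Pi^{-1/2}\Big/\int_{u_+}^R\Pi^{-1/2},\qquad u_+\le x\le R .$$
In particular, $h_{R,[0,1-a]}(1)=\omega(R^2,a)$. The formula shows that $h_{R,E}(1)$ is continuous in $(R,u_-,u_+)$, tends to $0$ as $R\downarrow1$, and tends to $1$ as $R\to\infty$.

By the Riesz decomposition of superharmonic functions (Ransford, 1995),
$$h(z)=\int g(z,u)\,d\rho(u),\qquad g(z,u)=\log\Big|\frac{R^2-uz}{R(z-u)}\Big|,$$
for a finite positive measure $\rho$ on $E$. It has no atoms, because $h$ is bounded.

We use the classical device of interpolating at points distributed according to $\rho$, cf. Saff and Totik (1997). For $m\ge1$ put $\lambda=m/\rho(E)$. Choose $u_-=u_0<\dots<u_m=u_+$ such that each $E_i=[u_{i-1},u_i]$ has mass $1/\lambda$. Define
$$\mathcal B(z)=\prod_{i=1}^m\frac{R(z-u_i)}{R^2-u_iz}.$$
This function has modulus one on $\{|z|=R\}$ and is positive on $[1,R]$.

**Lemma B.1.** *The following hold.*

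1. *$\max_E|\mathcal B|\le e^{-\lambda(1-o(1))}$ as $m\to\infty$.*
2. *$R|\mathcal B'(u_i)|\ge e^{-\lambda}$ for $i=1,\dots,m$.*
3. *$|\log\mathcal B(x)+\lambda h(x)|\le C$ for $x\in[1,R]$.*

*Proof.* We have $-\log|\mathcal B(z)|=\sum_{j=1}^mg(z,u_j)$. For real $z$, the function $g(z,\cdot)\ge0$ increases to the left of $z$ and decreases to its right.

For Part 1, let $z\in E_i$. Compare $g(z,u_j)$ with the $\rho$-average of $g(z,\cdot)$ over $E_j$ if $j<i$, and over $E_{j+1}$ if $i\le j<m$. This gives
$$\sum_jg(z,u_j)\ge\lambda\Big(1-\int_{E_i}g(z,\cdot)\,d\rho\Big).$$
For any $K>0$ the last integral is at most $K/\lambda+\int(g(z,\cdot)-K)_+d\rho$. By Dini's theorem, the second term tends to zero uniformly in $z\in E$ as $K\to\infty$.

For Part 2, compare instead with $E_{j+1}$ if $j<i$ and with $E_j$ if $j>i$. This gives $\sum_{j\ne i}g(u_i,u_j)\le\lambda h(u_i)=\lambda$. The derivative of the $i$th factor at $u_i$ is $R/(R^2-u_i^2)\ge1/R$.

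For Part 3, monotonicity gives $\lambda h(x)\le\sum_jg(x,u_j)\le\lambda h(x)+g(x,u_m)$. ∎

**Lemma B.2.** *Let $a_0\in(0,1)$, $R>1$ and $\omega(R^2,a_0)<w<1$. For each $T\ge2$ there is a real polynomial $F(u)=\sum_rc_ru^r$ of degree at most $C\log T$ such that*
$$|c_r|\le CT^wR^{-r},\qquad \max_{0\le u\le1-a_0}\big|F(u)-(1-u)^{-1/2}\big|\le CT^{w-1}.$$

*Proof.* Choose $R_1>R$ with $\omega_1:=\omega(R_1^2,a_0)<w$. Construct $\mathcal B$ for the radius $R_1$ and $E=[0,1-a_0]$, using the smallest $m$ with $\lambda\ge\log T$. With $d\chi(x)=dx/(\pi\sqrt{x-1})$ we have $(1-z)^{-1/2}=\int_1^\infty(x-z)^{-1}d\chi(x)$. The function
$$f(z)=\int_1^{R_1}\frac{\mathcal B(x)-\mathcal B(z)}{(x-z)\mathcal B(x)}\,d\chi(x)+\int_{R_1}^\infty\frac{d\chi(x)}{x-z}$$
is analytic in $|z|<R_1$.

For $|z|\le R$, the maximum principle in $x$ gives $|\mathcal B(x)-\mathcal B(z)|/|x-z|\le2/(R_1-R)$. By Lemma B.1, $1/\mathcal B(x)\le Ce^{\lambda\omega_1}$ on $[1,R_1]$. Hence $|f|\le CT^w$ on $|z|\le R$, and Cauchy's inequalities give the stated bound for its Taylor coefficients $c_r$. For $u\in E$,
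$$\big|f(u)-(1-u)^{-1/2}\big|=|\mathcal B(u)|\int_1^{R_1}\frac{d\chi(x)}{(x-u)\mathcal B(x)}\le Ce^{-\lambda(1-\omega_1-o(1))}\le CT^{w-1}.$$
Truncating the Taylor series at degree $\lceil\log T/\log R\rceil$ adds an error of at most $CT^{w-1}$ on $E$. ∎

**Lemma B.3.** *Let $0<w<h_{R,E}(1)$. For all large $T$ there are $m\le C\log T$ points $u_i\in E$ and real weights $\nu_i$ such that*
$$\sum_i|\nu_i|\le T,\qquad\Big|\sum_i\nu_i\sqrt{1-u_i}\Big|\ge T^w,\qquad\Big|\sum_i\nu_if(u_i)\Big|\le\max_{|z|\le R}|f(z)|,$$
*the last for every $f$ analytic in a neighbourhood of $\{|z|\le R\}$.*

*Proof.* Take the largest $m$ with $me^\lambda\le T$, so that $\lambda\sim\log T$. Put $\nu_i=1/(R\mathcal B'(u_i))$. The first bound follows from Lemma B.1. The third follows from
$$\sum_i\nu_if(u_i)=\frac1{2\pi\mathrm iR}\oint_{|z|=R}\frac{f(z)}{\mathcal B(z)}\,dz .$$
For $f(z)=\sqrt{1-z}$, apply the residue theorem on the disc cut along $[1,R]$. The contributions of the two sides of the cut add up, so
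$$\Big|\sum_i\nu_i\sqrt{1-u_i}\Big|\ge\frac1{\pi R}\int_1^R\frac{\sqrt{x-1}}{\mathcal B(x)}\,dx-\sqrt{1+R}.$$
By Part 3 of Lemma B.1 and continuity of $h$, the right-hand side is at least $e^{\lambda(h(1)-o(1))}$. ∎

## Appendix C: Moment bounds for two U-statistics

### C.1 Products of random matrices

The constant $\kappa/3$ enters the upper bound through the next lemma.

**Lemma C.1.** *Fix $\kappa_1\ge3$. Let $Y_1,\dots,Y_N$ be i.i.d. with $\mathbb EYY'=I$ and $\mathbb E\langle Y,v\rangle^4\le\kappa_1|v|^4$ for all $v\in\mathbb R^d$. Put $D_i=Y_iY_i'-I$ and $L=1+\kappa_1(d+2)/3$. For a complex matrix $Q$ let*
$$W_l(Q)=\frac1{(N)_l}\sum\nolimits^*_{i_1,\dots,i_l}D_{i_1}QD_{i_2}\cdots QD_{i_l}.$$
*If $d$ is large, $1\le l\le\min\{N,(\log d)^2\}$ and $\|Q\|\le1$, then for all complex unit vectors $u,v$,*
$$\mathbb E|u'W_l(Q)v|^2\le\frac{Cl^6}{d}\,\frac{L^l}{(N)_l}.$$

*Proof.* Since $\mathbb ED_i=0$, terms with different index sets are uncorrelated. The left-hand side therefore equals $(N)_l^{-1}\sum_\pi\mathcal E_\pi$, where $\pi$ runs over the permutations of $\{1,\dots,l\}$ and
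$$\mathcal E_\pi=\mathbb E\Big[(u'D_1Q\cdots QD_lv)\,\overline{(u'D_{\pi(1)}Q\cdots QD_{\pi(l)}v)}\Big].$$
Each $\mathcal E_\pi$ is a contraction of $l$ copies of the four-index tensor $\mathcal T=\mathbb E[D_1\otimes D_1]=\mathbb EY^{\otimes4}-I\otimes I$.

*Step 1: Norms of $\mathcal T$.* Let $A\succeq0$ and let $g$ be an independent standard Gaussian vector. Then
$$3\,\mathbb E(Y'AY)^2=\mathbb E\langle Y,A^{1/2}g\rangle^4\le\kappa_1\mathbb E(g'Ag)^2\le\kappa_1(d+2)\|A\|_F^2 .$$
The resulting bound extends to all real $A$, by passing to the matrix absolute value of the symmetric part. Thus $\mathbb EY^{\otimes4}$, viewed as a map from two indices to the other two, has norm at most $L-1$.

For one of the three ways of pairing the indices, $\mathcal T$ is the covariance matrix of $Y\otimes Y$, so its norm is at most $L-1$. For the other two, $I\otimes I$ has norm one. Hence:

(i) As a map from any two of its indices to the other two, $\mathcal T$ has norm at most $L$.

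Let $\tilde Y$ be an independent copy of $Y$. Then $\mathbb E\langle Y,\tilde Y\rangle^4\le\kappa_1\mathbb E|Y|^4\le\kappa_1^2d^2$. For real unit vectors $x,y$, Hölder's inequality gives
$$\big\|\mathbb E\langle x,Y\rangle Y^{\otimes3}\big\|_F^2=\mathbb E\langle x,Y\rangle\langle x,\tilde Y\rangle\langle Y,\tilde Y\rangle^3\le Cd^{3/2},\qquad\big\|\mathbb E\langle x,Y\rangle\langle y,Y\rangle YY'\big\|\le\kappa_1 .$$
The corresponding contractions of $I\otimes I$ have Frobenius norm at most $\sqrt d$. Splitting complex vectors into real and imaginary parts, we obtain:

(ii) Contracting $\mathcal T$ with $j\in\{1,2,4\}$ unit vectors leaves Frobenius norm at most $Cd^{1-j/4}\le CLd^{-j/4}$. In particular, as a map from one index to three, or from three to one, $\mathcal T$ has norm at most $CLd^{-1/4}$.

*Step 2: One permutation.* Represent $\mathcal E_\pi$ by a multigraph on $\{1,\dots,l\}$ with edges $\{i,i+1\}$ and $\{\pi(i),\pi(i+1)\}$ for $i<l$. Each vertex carries $\mathcal T$, and each edge carries a matrix of norm at most one. The *terminal* vertices $1,l,\pi(1),\pi(l)$ also carry the four vectors $u,v,\bar u,\bar v$.

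Order the vertices in any way, and direct each edge towards its later endpoint. Evaluate the contraction one vertex at a time. Each step applies the map from the incoming to the outgoing indices of that vertex, tensored with an identity. Hence $|\mathcal E_\pi|$ is at most the product of the norms of these maps. By (ii), a terminal vertex carrying $j$ vectors contributes at most $CLd^{-j/4}$ in any order.

In the natural order, each nonterminal vertex has one, two or three incoming edges. Call $\{i,i+1\}$ a *break* if $i$ and $i+1$ are not neighbours in the sequence $\pi(1),\dots,\pi(l)$. Suppose there are $r$ breaks. At least $r-6$ of them contain no terminal vertex, and among these we can select at least $(r-6)/2$ disjoint ones.

If both vertices of a selected break have two incoming edges, interchange them in the order. This reverses exactly one edge, and leaves them with three and one incoming edges. Every selected break now contains a vertex with one or three incoming edges, and no nonterminal vertex has zero or four. By (i) and (ii),
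$$|\mathcal E_\pi|\le Cd^{-1}L^l\,(Cd^{-1/4})^{(r-6)_+/2}.$$

*Step 3: Summation.* The breaks cut $1,\dots,l$ into $r+1$ blocks. Each block appears contiguously in $\pi$, either forwards or backwards. So at most $\binom{l-1}r(r+1)!\,2^{r+1}\le2(4l)^r$ permutations have $r$ breaks. Since $ld^{-1/8}\to0$, summing over $r$ gives $\sum_\pi|\mathcal E_\pi|\le Cl^6d^{-1}L^l$. ∎

**Lemma C.2.** *Let $P_n\in\mathcal P_n$ with $|\mu|\to0$, and put $S=\Sigma+\mu\mu'$. Let $R>1$ and $\limsup\kappa d/(3N)<R^2$. Let $F(u)=\sum_rc_ru^r$ have degree at most $(\log d)^2$ and satisfy $|c_r|\le\sigma R^{-r}$, where $F$ and $\sigma$ may depend on $n$. Then eventually, for $\hat A$ as in (4) and all unit vectors $u,v$,*
$$\mathbb E\big|u'(\hat A-F(I-S))v\big|^2\le\frac{C\sigma^2}d,\qquad\mathbb E|\hat Av|^2\le C\sigma^2,\qquad\|F(I-S)-F(I-\Sigma)\|\le C\sigma|\mu|^2 .$$

*Proof.* Choose $\kappa_1>\kappa$ and $R_0\in(1,R)$ with $\limsup\kappa_1d/(3N)<R_0^2$. By Minkowski's inequality,
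$$(\mathbb E\langle X,v\rangle^4)^{1/4}\le(\kappa^{1/4}+|\mu|/\sqrt a)(v'Sv)^{1/2}.$$
So Lemma C.1 eventually applies to $Y_i=S^{-1/2}X_i$.

Put $A=I-S$, so that eventually $\|A\|\le1$. For $|z|=1/R_0$ let $G_z=(I-zA)^{-1}$ and $Q_z=S^{1/2}G_zS^{1/2}$. Then $\|G_z\|\le C$. The matrix $Q_z$ is normal, with eigenvalues $x/(1-z(1-x))$ for $x\in[a,1+|\mu|^2]$. As $|1-z(1-x)|\ge1-|1-x|$, we have $\|Q_z\|\le1+o(1)$ uniformly in $z$.

Insert $I-X_iX_i'=A-S^{1/2}D_iS^{1/2}$ in (4), and collect the terms with $l$ factors $D_i$. Since $G_z=\sum_kz^kA^k$,
$$\hat A_r-A^r=\sum_{l=1}^r\frac{(-1)^l}{2\pi\mathrm i}\oint_{|z|=1/R_0}z^{l-r-1}\,G_zS^{1/2}W_l(Q_z)S^{1/2}G_z\,dz .$$
Minkowski's inequality and Lemma C.1, applied after rescaling $Q_z$, give
$$\big(\mathbb E|u'(\hat A_r-A^r)v|^2\big)^{1/2}\le\frac{CR_0^r}{\sqrt d}\sum_{l=1}^rl^3\Big(\frac{(1+o(1))L}{R_0^2(N-l)}\Big)^{l/2}\le\frac{CR_0^r}{\sqrt d}.$$
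The last step holds because $l=o(N)$, so that the ratio in parentheses is eventually bounded away from one from above. Multiplying by $\sigma R^{-r}$ and summing over $r$ proves the first bound.

The second bound follows by summing the first over $u=e_1,\dots,e_d$ and using $\|F(A)\|\le C\sigma$. The third follows from $\|A^r-(I-\Sigma)^r\|\le r|\mu|^2$. ∎

### C.2 The second stage

**Lemma C.3.** *In the setting of Section 4.1, let $B$ be nonrandom, $\Sigma\preceq I$, $N\ge2q$ and $z=\sqrt NB\mu$. Then $\mathbb EU=\|z\|_q^q$, and there is a constant $C_q$ depending only on $q$ such that*
$$\sqrt{\operatorname{Var}U}\le C_q\big(\|z\|_q^q/M+M^q\tau\sqrt d\big)\qquad\text{for all }M\ge1 .$$
*Hence, for $\beta\in(0,1)$, the test $\phi(B,q,\tau,\beta)$ has level $\beta$. For fixed $q$, its power tends to one, uniformly in all other quantities, as $H:=\|z\|_q^q/(\tau\sqrt{d/\beta})\to\infty$.*

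*Proof.* The formula for the mean follows from independence. Put $K=B\Sigma B'$. Expanding $U$ in the centred variables gives
$$\operatorname{Var}U=\sum_{l=1}^q\binom ql^2\frac{l!\,N^l}{(N)_l}\sum_{j,k}z_j^{q-l}z_k^{q-l}K_{jk}^l .$$
The entries of $K$ have modulus at most one. By Schur's inequality for entrywise products, the matrix $(K_{jk}^l)$ is positive semidefinite with norm at most $\tau^2$.

Split the vector $(z_j^{q-l})_j$ according to whether $|z_j|\le M$. The quadratic form of the part with $|z_j|\le M$ is at most $\tau^2dM^{2q}$. That of the other part is at most
$$\Big(\sum_{|z_j|>M}|z_j|^{q-l}\Big)^2\le\|z\|_q^{2q}/M^2 .$$
This proves the variance bound. Chebyshev's inequality gives the level with $M=1$, and the power with $M=H^{1/(q+1)}$. ∎

## Appendix D: Proof of Theorem 3.1

Part 1 follows from Lemma C.3, applied conditionally on the first subsample, and a union bound.

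For Part 2, put $\xi=\sqrt n\mu=\Sigma^{1/2}\theta$. By passing to subsequences, we may assume that $|\theta|^2/\sqrt d$ either diverges or is bounded. In the first case $|\xi|^2/\sqrt d\to\infty$, so $\phi(I,2,1,\alpha/2)$ is consistent. This settles $p=2$.

It remains to treat $2<p<p^*$ with $|\theta|^2\le C\sqrt d$. Then (1) gives $\|\theta\|_p^p/\sqrt d\to\infty$. Also $\gamma<\infty$, so $|\mu|^2\le Cd^{-1/2}$. By the continuity properties in Appendix B, there is an admissible tuple with
$$a_0\le a,\qquad\bar p>p,\qquad\gamma/(1-\eta)<R^2 .$$
We show that one of its components is consistent.

*Step 1: Choosing the scale.* Let $k_s=\#\{j:|\theta_j|\ge e^s\}$, and fix an integer $s_0\ge1$. If $k_s<\sqrt d\,e^{-\bar ps}$ for all integers $s\ge s_0$, then
$$\|\theta\|_p^p\le e^{(p-2)s_0}|\theta|^2+\sum_{s\ge s_0}e^{p(s+1)}k_s\le C(s_0)\sqrt d .$$
This fails for all large $n$. Hence there are integers $s=s_n\to\infty$ with $k:=k_s\ge\sqrt d\,e^{-\bar ps}$. Since $k\ge1$, we have $e^s\le|\theta|$, so eventually $s\le\log d$.

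Use the component with this $s$, and put $\sigma=T^w=t^{1-\delta}$. Then
$$t\to\infty,\qquad k\ge\sqrt d/T^2,\qquad|\xi|\le Cd^{1/4}\le CT\sqrt k .$$
The degree of $F$ is $O(\log d)$, so Lemma C.2 applies, with $C\sigma$ in place of $\sigma$.

*Step 2: The signal survives.* Let $J=\{j:|\theta_j|\ge t\}$ and $u=k^{-1/2}\sum_{j\in J}\operatorname{sign}(\theta_j)e_j$. Then $u'\Sigma^{-1/2}\xi=u'\theta\ge t\sqrt k$. Lemmas B.2 and C.2 give
$$\begin{aligned}
|u'(F(I-\Sigma)-\Sigma^{-1/2})\xi|&\le C\sigma|\xi|/T\le C\sigma\sqrt k,\\
|u'(\hat A-F(I-\Sigma))\xi|&=O_P\big(\sigma|\xi|(d^{-1/2}+|\mu|^2)\big)=o_P(\sigma),\\
|u'(\tilde A-\hat A)\xi|&\le|\hat Au|\,|\hat A\xi|/\tau=O_P(\sigma^2\sqrt k/T)=O_P(\sigma\sqrt k).
\end{aligned}$$
The last line uses the spectral decomposition of $\hat A$, the bound $|x|\le x^2/\tau$ for $|x|>\tau$, and $\sigma\le T$. Since $\sigma/t\to0$, we have $u'\tilde A\xi\ge t\sqrt k/2$ with probability tending to one.

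*Step 3: Detection.* As $|\tilde Ae_j|\le|\hat Ae_j|$, Lemma C.2 gives $\sum_{j\in J}b_j^2=O_P(\sigma^2k)$. By the Cauchy–Schwarz inequality,
$$k\,(u'\tilde A\xi)^2\le\sum_{j\in J}b_j^2\ \sum_{j\in J}(B\xi)_j^2 .$$
Let $z=\sqrt{n-N}B\mu=\sqrt{1-N/n}\,B\xi$. Since $t^2/\sigma^2=t^{2\delta}$, it follows that $\sum_{j\in J}z_j^2\ge kt^\delta$ with probability tending to one. On this event, Jensen's inequality and the choice of $q$ give
$$\|z\|_q^q\ge kt^{q\delta/2}\ge\sqrt d\,t^{\bar p+2}=\tau\sqrt d\,t^2 .$$
The component has level $\beta2^{-s}\ge\beta/t$. Thus $H\ge\sqrt\beta\,t^{3/2}\to\infty$ in Lemma C.3. Applying that lemma conditionally on the first subsample completes the proof. ∎

## Appendix E: Proof of Theorem 3.2

### E.1 A Gaussian construction

We take $\Sigma$ to be a random perturbation of the identity of rank $O(\log d)$. Its prior is chosen so that the posterior of the perturbing vectors is exactly Gaussian.

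**Lemma E.1.** *Let $1<\gamma_1<\infty$, $0<w<\omega(\gamma_1,a)$ and $N=\lfloor d/\gamma_1\rfloor$. There are $a_1>a$ and random pairs $(\Sigma,\xi)$ with the following properties as $d\to\infty$.*

1. *With probability tending to one, $a_1I\preceq\Sigma\preceq I$, $|\xi|^2\le\sqrt d$ and $|e_1'\Sigma^{-1/2}\xi|\ge d^{w/4}$.*
2. *Given $(\Sigma,\xi)$, let $Z_1,\dots,Z_N$ be i.i.d. $\mathsf N(0,\Sigma)$. The total variation distance between the unconditional laws of $(Z_1,\dots,Z_N)$ and $(Z_1+\xi,Z_2,\dots,Z_N)$ tends to zero.*

*Proof.* By continuity, choose $R\in(1,\sqrt{\gamma_1})$, $\delta>0$ and $\varepsilon>0$ such that $h_{R,E}(1)>w+8\varepsilon$ for $E=[\delta,1-a-\delta]$. Apply Lemma B.3 with exponent $w+8\varepsilon$ and $T=d^{1/4}$, and multiply the weights by $d^{-\varepsilon}$. This gives $m=O(\log d)$ points $u_i\in E$ and weights $\nu_i$ with
$$\sum_i|\nu_i|\le d^{1/4-\varepsilon},\qquad\Big|\sum_i\nu_i\sqrt{1-u_i}\Big|\ge d^{w/4+\varepsilon},\qquad\Big|\sum_i\nu_if(u_i)\Big|\le d^{-\varepsilon}\max_{|z|\le R}|f(z)|. \tag{5}$$

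*Step 1: The prior.* Define $s,b\in\mathbb R^m$ by $s_i=\sqrt{\delta/(2m)}$ and $s_ib_i=\nu_i$. Then $|s|\le1$ and $|b|^2\le Cd^{1/2-2\varepsilon}\log d$. Put
$$\Gamma=\operatorname{diag}\Big(\frac{u_i}{1-u_i}\Big),\qquad G_0=\Gamma-ss',\qquad D=d-m-2,\qquad\Lambda=DG_0^{-1}-N(I+\Gamma)^{-1}.$$
The eigenvalues of $G_0$ lie in $[\delta/2,1/a]$. Eventually $D-N\ge cd$, and so $\Lambda\succeq(D-N)\Gamma^{-1}\succ0$.

Draw $V\in\mathbb R^{(d-1)\times m}$ from the density proportional to
$$\det(I+ss'+V'V)^{-N/2}\exp\{-\tfrac12\operatorname{tr}(\Lambda V'V)\}. \tag{6}$$
Let $W$ be the $d\times m$ matrix with first row $s'$ and remaining rows $V$. Set
$$\Sigma=(I+WW')^{-1},\qquad\eta=Wb,\qquad\xi=\Sigma\eta .$$

*Step 2: Concentration of the prior.* The matrix $G=V'V$ has density proportional to $e^{\ell(G)}$ on the positive definite cone, where
$$2\ell(G)=D\log\det G-N\log\det(I+ss'+G)-\operatorname{tr}(\Lambda G).$$
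By the choice of $\Lambda$, we have $\nabla\ell(G_0)=0$. The function $\log\det G-\log\det(I+ss'+G)$ is concave, because its second derivative in a symmetric direction $H$ is
$$-\operatorname{tr}[(G^{-1}H)^2]+\operatorname{tr}[((I+ss'+G)^{-1}H)^2]\le0 .$$
Let $\chi_i$ be the eigenvalues of $G_0^{-1}G$, and put $\Delta=\min\{1,\|G-G_0\|\}$. It follows that $\ell$ is concave and that
$$\ell(G_0)-\ell(G)\ge\frac{D-N}2\sum_i(\chi_i-1-\log\chi_i)\ge cd\Delta^2 .$$
We now use a standard dilation argument for log-concave densities. The substitution $G\mapsto(G+G_0)/2$ and concavity give $\int e^\ell\ge2^{-m^2}\int e^{(\ell+\ell(G_0))/2}$. Therefore
$$\mathbb Ee^{cd\Delta^2}\le2^{m^2}, \tag{7}$$
and in particular $\Delta=O_P(d^{-1/2}\log d)$.

We have $W'W=\Gamma+G-G_0$ and $(I+\Gamma)^{-1}=\operatorname{diag}(1-u_i)$. The maps $A\mapsto(I+A)^{-1}$ and $A\mapsto(I+A)^{-1/2}$ are 1-Lipschitz in operator norm on positive semidefinite matrices. The eigenvalues of $\Sigma$ other than one are those of $(I+W'W)^{-1}$. They thus exceed $a_1=a+\delta/2$ with probability tending to one. Furthermore,
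$$e_1'\Sigma^{-1/2}\xi=s'(I+W'W)^{-1/2}b=\sum_i\nu_i\sqrt{1-u_i}+o_P(1),$$
and
$$|\xi|^2\le\Psi:=\eta'\Sigma\eta=|b|^2-b'(I+W'W)^{-1}b\le|b|^2 .$$
Together with (5), this proves Part 1.

Let $\Psi_0$ be the value of $\Psi$ at $G=G_0$. Then $|\Psi-\Psi_0|\le|b|^2\Delta\le d^{-\varepsilon}+d^\varepsilon|b|^4\Delta^2$. Since $m^2d^{\varepsilon-1}|b|^4\to0$, (7) and Jensen's inequality give
$$\mathbb Ee^{|\Psi-\Psi_0|}\to1 . \tag{8}$$

*Step 3: The posterior.* From here on, expectations refer to the unshifted model. Let $Z=(Z_1,\dots,Z_N)$ have first row $x'$ and remaining rows $Y\in\mathbb R^{(d-1)\times N}$. The determinant in the Gaussian likelihood cancels the one in (6). Given $Z$, the matrix $V$ is therefore Gaussian, with density proportional to
$$\exp\{-\tfrac12\operatorname{tr}(\Lambda V'V)-\tfrac12\|Y'V+xs'\|_F^2\}.$$
Its mean $\bar V$ solves $\bar V\Lambda+Y(Y'\bar V+xs')=0$. Hence $\Xi=\mathbb E[Z'W\mid Z]=Y'\bar V+xs'$ solves
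$$\Xi\Lambda+Y'Y\,\Xi=xs'\Lambda .$$
Diagonalizing $Y'Y$ gives
$$\mathbb E[Z'\eta\mid Z]=\Xi b=r(Y'Y)x,\qquad\text{where}\quad r(y)=s'\Lambda(\Lambda+yI)^{-1}b .$$
Given $Z$, the variable $\eta'Z_1$ is thus $\mathsf N(M,Q)$ for some $Q=Q(Z)$, where $M$ is the first coordinate of $r(Y'Y)x$.

*Step 4: The posterior mean is small.* For $y>0$ let $v=(\Lambda+yI)^{-1}s$, so that $r(y)=s'b-y\,v'b$. Multiplying $(\Lambda+yI)v=s$ by $G_0=\Gamma-ss'$ gives
$$\big[DI+y\Gamma-N\Gamma(I+\Gamma)^{-1}\big]v=(\Gamma+c_yI)s,\qquad c_y=s'\big[yI-N(I+\Gamma)^{-1}\big]v-|s|^2 .$$
Here $|c_y|\le2+N/y$, because $|v|\le1/y$. The matrices in this equation are diagonal, so $r(y)=\sum_i\nu_if_y(u_i)$ with
$$f_y(u)=1-\frac{y\,(u+c_y(1-u))}{Nu^2+(y-N-D)u+D}.$$
Let $\mathcal I=[(\sqrt{\gamma_1}-1)^2,(\sqrt{\gamma_1}+1)^2]$. For $t\in\mathcal I$, both roots of $u^2+(t-1-\gamma_1)u+\gamma_1$ have modulus $\sqrt{\gamma_1}>R$. Recall that $D/N\to\gamma_1$. By compactness, there is a fixed neighbourhood $\mathcal I'$ of $\mathcal I$ such that, eventually, $f_y$ is analytic and bounded by $C$ on $\{|u|\le R\}$ whenever $y/N\in\mathcal I'$. By (5),
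$$|r(y)|\le Cd^{-\varepsilon}\qquad\text{if }y/N\in\mathcal I' .$$
For all $y\ge0$ we also have $|r(y)|\le|b|$.

Given $V$, the columns of $Y$ are i.i.d. centred Gaussian vectors. Their covariance matrix is at most $I$ and has at least $d-1-m$ eigenvalues equal to one. So $Y'Y$ lies between two standard Wishart matrices with $d-1-m$ and $d-1$ degrees of freedom.

For $k\ge N$, the singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence the spectrum of $Y'Y/N$ lies in $\mathcal I'$ with probability at least $1-Ce^{-cd}$.

The law of $Z$ is invariant under right multiplication by orthogonal matrices, so $r(Y'Y)x$ is spherically symmetric in $\mathbb R^N$. Using $\mathbb E|x|^8\le CN^4$ and the Cauchy–Schwarz inequality,
$$\mathbb EM^4=\frac{3\,\mathbb E|r(Y'Y)x|^4}{N(N+2)}\le Cd^{-4\varepsilon}+C|b|^4e^{-cd}\to0 . \tag{9}$$

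*Step 5: The posterior variance and the likelihood ratio.* The variable $\eta'Z_1$ is $\mathsf N(0,\Psi)$ given $V$, and $\mathsf N(M,Q)$ given $Z$. Computing its second and fourth moments in both ways gives
$$\mathbb E\Psi=\mathbb E(M^2+Q),\qquad3\,\mathbb E\Psi^2=3\,\mathbb E(M^2+Q)^2-2\,\mathbb EM^4 .$$
By (8) and (9),
$$\mathbb E(M^2+Q-\Psi_0)^2=\mathbb E(\Psi-\Psi_0)^2+\tfrac23\mathbb EM^4\to0 .$$
Thus $M\to0$ and $Q-\Psi_0\to0$ in probability.

The likelihood ratio of the shifted law to the unshifted law is $\mathcal L=\mathbb E[e^{\eta'Z_1-\Psi/2}\mid Z]$. Replacing $\Psi$ by $\Psi_0$ gives $\tilde{\mathcal L}=e^{M+(Q-\Psi_0)/2}$, which tends to one in probability. By (8),
$$\mathbb E|\mathcal L-\tilde{\mathcal L}|\le\mathbb E|e^{(\Psi-\Psi_0)/2}-1|\to0 .$$
The total variation distance $\mathbb E(1-\mathcal L)_+$ therefore tends to zero. ∎

### E.2 From Gaussian data to kurtosis $\kappa$

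Work along the given subsequence. Choose $\gamma_1\in(1,\gamma)$ and $w_1$ with $w<w_1<\omega(\gamma_1,a)$, and apply Lemma E.1 with $w_1$. Note that $n/N\to\kappa\gamma_1/(3\gamma)$. We distinguish two cases.

- If $\kappa=3$ or $\gamma=\infty$, then eventually $n\le N$. Put $\pi=1$ and $n_1=n$.
- Otherwise, choose $\pi\in(3/\kappa,1)$ with $\lim\pi n/N\in(0,1)$, and put $n_1=N$.

Let $\iota\in\{0,1\}$, $v=\xi/\sqrt{n_1}$ and $c_0=a/a_1<1$. A fixed orthogonal transformation of the sample $(Z_1+\iota\xi,Z_2,\dots,Z_{n_1})$ yields $n_1$ vectors that are conditionally i.i.d. $\mathsf N(\iota v,\Sigma)$.

Generate $X_1,\dots,X_n$ from them as follows. Independently for each $i$, set $X_i=0$ with probability $1-\pi$. Otherwise let $X_i$ be $\sqrt{c_0/\pi}$ times the next unused vector. The probability of running out of vectors tends to zero. Up to this event, the $X_i$ are conditionally i.i.d. with law
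$$P^{(\iota)}=(1-\pi)\delta_0+\pi\,\mathsf N\big(\iota\sqrt{c_0/\pi}\,v,\ c_0\Sigma/\pi\big).$$
The procedure does not depend on $\iota$, $\Sigma$ or $\xi$. By Lemma E.1, the total variation distance between the mixtures of $(P^{(0)})^{\otimes n}$ and of $(P^{(1)})^{\otimes n}$ tends to zero. This remains true after conditioning the prior on the event in Part 1 of that lemma, which we now do.

The law $P^{(\iota)}$ has mean $\iota\sqrt{c_0\pi}\,v$ and covariance matrix $c_0(\Sigma+\iota(1-\pi)vv')$.

If $\pi=1$, it is Gaussian and belongs to $\mathcal P_n$, and $\theta=\Sigma^{-1/2}\xi$ for $\iota=1$.

If $\pi<1$, then $|v|^2=O(d^{-1/2})$. The eigenvalues of the covariance matrix therefore eventually lie in $[a,1]$. By Minkowski's inequality, every linear combination has kurtosis at most $3/\pi+o(1)$, which is eventually below $\kappa$. Hence $P^{(\iota)}\in\mathcal P_n$ eventually. For $\iota=1$,
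$$\theta_1=\sqrt{\pi n/N}\,\big(e_1'\Sigma^{-1/2}\xi+O(|v|^2|\xi|)\big),\qquad|v|^2|\xi|=O(d^{-1/4}).$$

In both cases, $P^{(0)}$ satisfies the null hypothesis, and $P^{(1)}$ eventually has $|\theta_1|\ge d^{w/4}$. Averaging $\mathbb E\varphi_n$ over the two priors proves (3).

Finally, let $p\in(p^*,\infty]$ and choose $w\in(2/p,\omega)$. Every sequence in $\mathcal P_n$ with $|\theta_1|\ge d^{w/4}$ is then a $p$-alternative. Take near-minimizers in (3) along the subsequence, and $\mathsf N(n^{-1/2}d^{w/4}e_1,I)$ for the other $n$. A test of asymptotic size below one is not consistent against this sequence, so $p$ is not attainable. ∎

## References

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38.

Chen, X., L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

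Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.

He, Y., G. Xu, C. Wu and W. Pan (2021). Asymptotically independent U-statistics in high-dimensional testing. *Annals of Statistics* 49.

Kock, A. B. and D. Preinerstorfer (2023). Consistency of $p$-norm based tests in high dimensions: Characterization, monotonicity, domination. *Bernoulli* 29.

Kock, A. B. and D. Preinerstorfer (2024). Enhanced power enhancements for testing many moment equalities: Beyond the 2- and ∞-norm. arXiv:2407.17888.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

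Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saff, E. B. and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
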